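\documentclass[11pt]{article}
\usepackage[height=22cm,width=17cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\f}{\mathbf{f}}

\title{On the Worst-Case Cost of Non-Identical Variables in the\\ Identifiability of Finite Mixtures of Product Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tahmasebi, Motahari and Maddah-Ali proved that $2K-1$ strongly separable variables identify a mixture of $K$ finite product measures. In the worst case, just as many copies of a single variable are needed, so in their theorem it costs nothing to let the variables differ. We show that this does not extend to better separated variables on state spaces that grow with $K$.

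Call a variable $d$-separable if the $d^{\text{th}}$ Kronecker powers of its $K$ conditional distributions are linearly independent. Strongly separable variables are $(K-1)$-separable, and $2d+1$ copies of a $d$-separable variable always identify the mixture. For fixed $d\ge2$ and $\tau=\ln\ln K/\ln\frac{d}{d-1}$, we construct non-identifiable mixtures with $(1-o(1))\tau$ variables on $O(K^{1/d})$ states, all of them $d$-separable and strongly separable. Conversely, $(2+o(1))\tau$ variables that are $d$-separable suffice on any finite state space. The threshold has order $d\log\log K$ for all $2\le d\le(\ln K)^{1-\delta}$, with $\delta>0$ fixed. Over all state spaces, the largest possible cost of using different variables instead of copies is a factor $\Theta(\log\log K)$. On $M$ states it is $O(\log M)$. The upper bounds rest on a Pl\"unnecke-type density inequality for spaces of functions.
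\end{abstract}

\section{Introduction}

A population with $K$ hidden classes is often described by a law of the form
\[
\mathbb{P}=\sum_{k=1}^K w_k\,\mathbb{P}_{k1}\otimes\cdots\otimes\mathbb{P}_{kL},
\]
in which $L$ observed variables, each with $M$ states, are independent within every class. The parameters can be estimated only if $\mathbb P$ determines them up to the order of the classes. Allman, Matias and Rhodes \cite{AMR} deduced from Kruskal's theorem \cite{Kr} that this holds for almost all parameters when $L\ge2\lceil\log_MK\rceil+1$.

Tahmasebi, Motahari and Maddah-Ali \cite{TMM} gave a worst-case guarantee whose hypothesis is checked one variable at a time. They call a variable strongly separable if each of its states has $K$ different probabilities in the $K$ classes. They proved that $2K-1$ such variables force identifiability and that $2K-2$ do not. They also observed that the same threshold appears for binomial mixtures and for grouped samples \cite{Te,VSc}, where all the variables are copies of a single one.

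We ask whether this agreement reflects a general principle. Suppose that each variable would identify the mixture if it were observed $n$ times. Do $n$ different variables of this kind, or at least $O(n)$ of them, identify it? A positive answer would extend the theorem of \cite{TMM} to every level of separation, and would transfer every identifiability result for grouped samples to non-identical variables.

To measure separation, we call a variable \emph{$d$-separable} if the joint laws of $d$ copies of it in the $K$ classes are linearly independent. The number of copies needed for identifiability lies between the least such $d$ and $2d+1$. In the known cases, $2d+1$ different variables also suffice. For $d=1$ this is Kruskal's theorem. For binary variables, where $d$ cannot be less than $K-1$, it is the theorem of \cite{TMM}. If any $\kappa\ge2$ of the conditional distributions of each variable are linearly independent, one can take $d=\lceil (K-1)/(\kappa-1)\rceil$, and the rule follows from the bound of Sidiropoulos and Bro \cite{SB}. The tight examples in \cite{TMM,VSa} also obey it.

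We show that the principle is false, and we determine by how much. There are non-identifiable mixtures with about $\log_2\log_2K$ variables, any one of which would identify the mixture if it were observed five times. For $2\le d\le(\ln K)^{1-\delta}$, the construction gives $\Omega(d\log\log K)$ variables that are $d$-separable. In the other direction, $O(d\log\log K)$ such variables always suffice, and for fixed $d$ our two bounds are within a factor $2+o(1)$. The examples use large state spaces, and we prove that they must.

The strongest earlier tool that we know for this question is the criterion of Lovitz and Petrov \cite{LP}; see \cite{LL} for related recent bounds on dependent product tensors. Any $s$ conditional distributions of a $d$-separable variable span at least $s^{1/d}$ dimensions, so that criterion, applied variable by variable, gives the bound $O(K^{1-1/d})$. Other work following \cite{TMM} treats ties among the frequencies \cite{GS} and sample complexity \cite{GJ}.

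Our methods come from additive combinatorics. Lev, Muzychuk and Pinchasi \cite{LMP} and Hatami and de Quehen \cite{HQ} obtained doubly logarithmic bounds for additive bases by iterating sumset inequalities. In particular, \cite{HQ} shows that $O(d\log\log|G|)$ subsets of a finite abelian group $G$ sum to $G$ if each has $d$-fold sumset $G$, and that this order is right for $d=2$. Our construction for $d=2$ is a relative of their example. For larger $d$ it uses a cyclic form of Feige's partition systems \cite{Fe}. For the upper bounds we run the same kind of iteration on spaces of functions, using Petridis's proof \cite{Pe} of Pl\"unnecke's inequality. Linear versions of such arguments appear in \cite{Le,BL}. Two further steps are needed here. One is a density inequality that holds on every subset of the classes and allows functions with zeros. The other is a stability argument that matches the components of two competing mixtures.

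Section 2 sets up the problem and Section 3 states the results. Sections 4--7 prove them, and the appendices prove the lemmas.

\textbf{Notation.} We write $[N]=\{1,\ldots,N\}$ and $\Z_d=\Z/d\Z$, and $\otimes$ is the Kronecker product. For a finite set $Z$, the space of real functions on $Z$ is $\R^Z$. For subspaces $V,W\subseteq\R^Z$, we let $VW$ be the span of the pointwise products $vw$, and $W^j$ the product of $j$ copies of $W$, with $W^0$ the constants. The space of restrictions to $S\subseteq Z$ is $V|_S$. The \emph{support} of $V$ is the set of points at which some member of $V$ is non-zero.

\section{Problem Statement}

We use the setting of \cite{TMM}, with $K\ge2$ throughout. A mixture model consists of positive weights $w_1,\ldots,w_K$ with sum one and of probability vectors $\f_{k\ell}\in\R^M$ for $k\in[K]$ and $\ell\in[L]$, called frequency vectors. Its $k^{\text{th}}$ component is $\f_{k1}\otimes\cdots\otimes\f_{kL}$, and its mixture distribution is $\sum_kw_k\,\f_{k1}\otimes\cdots\otimes\f_{kL}$.

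\begin{definition}
A model is identifiable if every choice of $K$ non-negative weights and of frequency vectors that gives the same mixture distribution is obtained from it by permuting $[K]$.
\end{definition}

\begin{definition}
The $\ell^{\text{th}}$ variable is
\begin{enumerate}[(i)]
\item strongly separable if $\f_{k\ell}(m)\ne\f_{k'\ell}(m)$ for all $m\in[M]$ and all $k\ne k'$;
\item $d$-separable if $\f_{1\ell}^{\otimes d},\ldots,\f_{K\ell}^{\otimes d}$ are linearly independent;
\item $n$-identifying if the model with $n$ variables, weights $w_k$ and components $\f_{k\ell}^{\otimes n}$ is identifiable.
\end{enumerate}
\end{definition}

\begin{remark}
Condition (ii) says that the $K\times K$ matrix with entries $\langle\f_{k\ell},\f_{k'\ell}\rangle^d$ is non-singular. It implies that the $K$ frequency vectors are distinct. Conversely, if they are distinct, a product of $K-1$ linear forms isolates any one of them, so the variable is $(K-1)$-separable. This covers both the strongly and the weakly separable variables of \cite{TMM}.
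\end{remark}

\begin{lemma}\label{lem:copies}
The components of an identifiable model are linearly independent. In particular, an $n$-identifying variable is $n$-separable. Conversely, a $d$-separable variable is $(2d+1)$-identifying.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{definition}
Let $T(K,d)$ be the least $T$ such that, for all $L$ and $M$, every model with $K$ components in which at least $T$ variables are $d$-separable is identifiable. Define $H(K,n)$ in the same way with $n$-identifying variables.
\end{definition}

Thus $H(K,n)/n$ is the worst-case cost of replacing copies of one variable by different variables. We will use the following two published results.

\begin{fact}[{\cite[Theorem 2]{LP}}]\label{fact:LP}
Let $\mathbf a_{k1}\otimes\mathbf a_{k2}\otimes\mathbf a_{k3}$, $k\in[K]$, be non-zero tensors such that
\[
\sum_{i=1}^3\dim\operatorname{span}\{\mathbf a_{ki}:k\in S\}\ge2|S|+2
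\]
for every $S\subseteq[K]$ with $|S|\ge2$. Then every expression of their sum as a sum of at most $K$ non-zero product tensors has these same $K$ terms, up to order.
\end{fact}

A subspace $P\subseteq\R^Z$ \emph{splits} if $P=P|_{Z_1}\oplus P|_{Z_2}$ for some partition of $Z$ into non-empty sets $Z_1,Z_2$.

\begin{fact}[{\cite[Theorem 3.3]{MZ}, \cite[Theorem 6]{LP}}]\label{fact:Kneser}
If $V,W\subseteq\R^Z$ both have support $Z$ and $VW$ does not split, then $\dim VW\ge\dim V+\dim W-1$.
\end{fact}

\section{Main Results}

Our first result is the family of examples.

\begin{theorem}[Non-identifiable models with many $d$-separable variables]\label{thm:lower}
Let $d\ge2$ and $L\ge1$. Suppose that
\begin{equation}\label{eq:size}
\log_2K\ge d+\Big(\frac d{d-1}\Big)^{L}L\ln d,
\end{equation}
or that $d=2$ and $\log_2K\ge2^L-1$. Then there are two models with $K$ components, $L$ variables and $M\le3dK^{1/d}$ states that have the same mixture distribution but different sets of components. In both, all weights equal $1/K$, all frequencies are positive, and every variable is $d$-separable and strongly separable. If $2K$ is a power of $2^d$, the two models have no component in common.
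\end{theorem}

\begin{remark}
Already for $d=2$, $L=5$ and $K=2^{31}$, the theorem shows that $2d+1$ variables need not suffice. For fixed $d$, the state spaces are as small as possible up to a constant factor, since $d$-separability forces $M^d\ge K$.
\end{remark}

The next two theorems limit how far such examples can go.

\begin{theorem}[Sufficient conditions at every level of separation]\label{thm:upper}
A model with $K$ components and $M$ states is identifiable in each of the following cases.
\begin{enumerate}[(i)]
\item There is a set $I\subseteq[L]$ such that each variable $\ell\in I$ is $d_\ell$-separable and $\sum_{\ell\in I}1/d_\ell\ge3\ln\ln K+7$.
\item For some $d$, at least $d(3\ln M+11)$ variables are $d$-separable.
\end{enumerate}
\end{theorem}

\begin{theorem}[A sharper sufficient condition for small $d$]\label{thm:two}
Let $d\ge2$ and $t\ge1$ be integers with
\begin{equation}\label{eq:t}
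\Big(\frac d{d-1}\Big)^t>26\,d\,(t+1)\ln K .
\end{equation}
Then every model with $K$ components in which at least $2t+2$ variables are $d$-separable is identifiable.
\end{theorem}

\begin{corollary}\label{cor}
Put $\tau=\ln\ln K/\ln\frac d{d-1}$. The following hold as $K\to\infty$.
\begin{enumerate}[(i)]
\item For fixed $d\ge2$, we have $(1-o(1))\tau\le T(K,d)\le(2+o(1))\tau$.
\item For fixed $\delta\in(0,1)$, we have $T(K,d)=\Theta(d\log\log K)$ uniformly in $2\le d\le(\ln K)^{1-\delta}$.
\item $\sup_{n\ge1}H(K,n)/n=\Theta(\log\log K)$, and this order is attained at $n=5$.
\end{enumerate}
\end{corollary}

\begin{remark}
The threshold of \cite{TMM} does not depend on $M$, but the cost studied here does. By Lemma \ref{lem:copies} and Theorem \ref{thm:upper}(ii), it is at most a factor $O(\log M)$ on $M$ states. By Theorem \ref{thm:lower} with $d=2$, it can be as large as $\Omega(\log\log M)$.
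\end{remark}

\begin{remark}
We do not close the gap between $\log\log M$ and $\log M$, or the factor two in Corollary \ref{cor}(i). Nor do we determine the order of $T(K,d)$ for all $d$, since Theorem \ref{thm:lower} gives nothing when $d\ge\log_2K$ and $d\ge3$. Some restriction on $d$ is necessary in Corollary \ref{cor}(ii), because $T(K,d)\le2K-1$ for every $d$ by \cite{SB}.
\end{remark}

\section{Proof of Theorem 1}

The components will be labelled by binary matrices with $d$ columns. Each variable rotates the rows of the label in its own way and reports one random column. Repeating one variable eventually reveals the whole label. We choose the rotations so that the $L$ different variables always leave some entry unseen.

\subsection{The two models}

Put $r=\lfloor(1+\log_2K)/d\rfloor$, so that
\begin{equation}\label{eq:r}
2^{dr-1}\le K<2^{d(r+1)-1}.
\end{equation}

\begin{lemma}\label{lem:shifts}
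Under the hypotheses of Theorem \ref{thm:lower}, we have $r\ge1$, and there are $\sigma_{\ell i}\in\Z_d$, for $\ell\in[L]$ and $i\in[r]$, with the following property. For every $(s_1,\ldots,s_L)\in\Z_d^L$ there are $i\in[r]$ and $j\in\Z_d$ such that $s_\ell+\sigma_{\ell i}\ne j$ for all $\ell\in[L]$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

Set also $\sigma_{\ell,r+1}=0$. A \emph{label} is a matrix $x\in\{0,1\}^{[r+1]\times\Z_d}$. The state space is $\Z_d\times\{0,1\}^{r+1}$, so
\[
M=d\,2^{r+1}\le2d(2K)^{1/d}\le3dK^{1/d}.
\]
For each label $x$ and each $\ell\in[L]$, define the probability vector
\begin{equation}\label{eq:f}
\f_{x\ell}(s,v)=
\begin{cases}
1/d&\text{if }v_i=x_{i,\,s+\sigma_{\ell i}}\text{ for all }i\in[r+1],\\
0&\text{otherwise.}
\end{cases}
\end{equation}

Among the labels whose last row is zero, let $E$ and $O$ be those with an even and an odd number of ones. Both sets have $2^{dr-1}$ elements. The last row serves only to adjust the number of components. At least $2^{d(r+1)-1}$ labels have a non-zero last row, so by \eqref{eq:r} we can choose a set $R$ of $K-2^{dr-1}$ of them. The first model uses the labels in $E\cup R$ and the second uses those in $O\cup R$, all with weight $1/K$. If $2K$ is a power of $2^d$, then $R$ is empty.

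\subsection{Separability and equality of the mixture distributions}

Fix $\ell$ and a label $x$. The $d$ states at which $\f_{x\ell}$ is non-zero together record every entry of $x$. The coordinate of $\f_{x'\ell}^{\otimes d}$ indexed by these states is therefore $d^{-d}$ for $x'=x$ and zero for every other label $x'$. Hence the vectors $\f_{x\ell}^{\otimes d}$, taken over all labels, are linearly independent. So every variable is $d$-separable in both models, and different labels give different components.

Now fix an outcome, in which variable $\ell$ takes the state $(s_\ell,v^{(\ell)})$. Take $(i,j)$ from Lemma \ref{lem:shifts}. By \eqref{eq:f}, the probability $\prod_\ell\f_{x\ell}(s_\ell,v^{(\ell)})$ does not depend on the entry $x_{ij}$. Since $i\le r$, flipping this entry is a bijection from $E$ to $O$. Therefore
\[
\sum_{x\in E}\prod_{\ell=1}^L\f_{x\ell}(s_\ell,v^{(\ell)})=\sum_{x\in O}\prod_{\ell=1}^L\f_{x\ell}(s_\ell,v^{(\ell)}),
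\]
and the two models have the same mixture distribution.

\subsection{Positive frequencies and strong separability}

Consider the affine space of $M\times M$ matrices $Q$ whose columns sum to one. On this space, $\det Q$ is a non-zero polynomial. So is each coordinate of $Q(\f_{x\ell}-\f_{x'\ell})$ for $x\ne x'$, because any single row of $Q$ can be prescribed freely. The matrices with positive entries form a non-empty open subset, so at one of them none of these finitely many polynomials vanishes.

Replace every $\f_{x\ell}$ by $Q\f_{x\ell}$. The frequencies become positive and all variables become strongly separable. They remain $d$-separable because $Q^{\otimes d}$ is invertible. The two mixture distributions remain equal because both are multiplied by $Q^{\otimes L}$. \qed

\section{Proof of Theorem 2}

Let $W_\ell\subseteq\R^{[K]}$ be the span of the $M$ functions $k\mapsto\f_{k\ell}(m)$. They sum to one, so $1\in W_\ell$. For $A\subseteq[L]$ put $V_A=\prod_{\ell\in A}W_\ell$; this space grows with $A$. Since row rank equals column rank,
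\begin{equation}\label{eq:rank}
\dim V_A|_S=\dim\operatorname{span}\Big\{\bigotimes_{\ell\in A}\f_{k\ell}:k\in S\Big\}.
\end{equation}
For the same reason, variable $\ell$ is $d$-separable exactly when $W_\ell^d=\R^{[K]}$.

\begin{definition}
The density of a subspace $V\subseteq\R^{[K]}$ is
\[
\mu(V)=\min_{\emptyset\ne S\subseteq[K]}\frac{\dim V|_S}{|S|}.
\]
\end{definition}

It is enough to find three disjoint sets $A_1,A_2,A_3\subseteq[L]$ with
\begin{equation}\label{eq:goal}
\mu(V_{A_i})>3/4\qquad(i=1,2,3).
\end{equation}
Indeed, add the unused variables to $A_3$, and view the mixture distribution as a three-way tensor. If $2\le|S|\le4$, then $\sum_i\dim V_{A_i}|_S=3|S|\ge2|S|+2$. If $|S|>4$, the sum exceeds $9|S|/4>2|S|+1$. By \eqref{eq:rank} and Fact \ref{fact:LP}, the tensors $w_k\bigotimes_\ell\f_{k\ell}$ are determined up to order. Their total masses and marginals give the weights and the frequency vectors.

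\subsection{A density inequality}

The following lemma is Petridis's argument \cite{Pe} in linear form.

\begin{lemma}\label{lem:Petridis}
Let $Z$ be a finite set, let $W\subseteq\R^Z$ be a subspace containing $1$, and let $\alpha\in\R$. For subspaces $P\subseteq\R^Z$ put $\phi(P)=\dim PW-\alpha\dim P$. If $\phi(U)\le\phi(U')$ for all subspaces $U'\subseteq U$, then $\phi(UW^i)\le\phi(U)$ for every $i\ge0$.
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

A minimizing subspace $U$ may have small support, and then it says nothing about the other components. The density is defined so that these can be handled by induction.

\begin{theorem}\label{thm:density}
If $V,W\subseteq\R^{[K]}$ are subspaces containing $1$, then for every integer $j\ge1$,
\[
\mu(VW)\ge\mu(V)^{1-1/j}\,\mu(W^j)^{1/j}.
\]
\end{theorem}

\begin{proof}
Put $\mu=\mu(V)$, $\nu=\mu(W^j)$ and $\beta=(\nu/\mu)^{1/j}$. We prove $\dim(VW)|_S\ge\beta\mu|S|$ by induction on $|S|$. The empty set is trivial. For non-empty $S$, write $\bar V=V|_S$ and $\bar W=W|_S$. Choose a non-zero subspace $U\subseteq\bar V$ that minimizes the ratio $\alpha=\dim U\bar W/\dim U$.

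\emph{Case one: $\alpha\ge\beta$.} Then $\dim\bar V\bar W\ge\alpha\dim\bar V\ge\beta\mu|S|$.

\emph{Case two: $\alpha<\beta$.} With this $\alpha$ and with $\bar W$, the function $\phi$ of Lemma \ref{lem:Petridis} is zero at $U$ and non-negative on the subspaces of $U$. Hence $\dim U\bar W^{i+1}\le\alpha\dim U\bar W^i$ for all $i\ge0$. Let $S'\neq\emptyset$ be the support of $U$. A generic $u\in U$ has no zero on $S'$, so
\[
\nu|S'|\le\dim u\bar W^j\le\dim U\bar W^j\le\beta^{j-1}\dim U\bar W.
\]
Since $\nu=\beta^j\mu$, this gives $\dim U\bar W\ge\beta\mu|S'|$. The space $U\bar W$ lies in the kernel of the restriction of $\bar V\bar W$ to $S\setminus S'$. By the induction hypothesis,
\[
\dim\bar V\bar W\ge\dim U\bar W+\dim(VW)|_{S\setminus S'}\ge\beta\mu|S|.\qedhere
\]
\end{proof}

\subsection{Proof of part (i)}

The constants have density $1/K$, and $\mu(W_\ell^{d_\ell})=1$ for $\ell\in I$. Applying Theorem \ref{thm:density} once for each variable in $A\subseteq I$ gives
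\begin{equation}\label{eq:iterate}
-\ln\mu(V_A)\le\ln K\cdot\prod_{\ell\in A}\Big(1-\frac1{d_\ell}\Big).
\end{equation}
Put $\lambda=\ln(4\ln K)>0$. If $\sum_{\ell\in A}1/d_\ell\ge\lambda$, then $\mu(V_A)\ge e^{-1/4}>3/4$. The sum over $I$ is at least $3\ln\ln K+7>3\lambda+2$, and each term is at most one. We can therefore remove two disjoint sets whose sums lie in $[\lambda,\lambda+1)$, and the sum over the rest is still at least $\lambda$. This proves \eqref{eq:goal}.

\subsection{Proof of part (ii)}

\begin{lemma}\label{lem:Macaulay}
If variable $\ell$ is $d$-separable, then $\mu(W_\ell^j)\ge(j/d)^{M-1}$ for $1\le j\le d$.
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

Take any $d$ of the $d$-separable variables, and number them $1,\ldots,d$. Theorem \ref{thm:density} and Lemma \ref{lem:Macaulay} give
\[
\mu(V_{[j]})^j\ge\mu(V_{[j-1]})^{j-1}(j/d)^{M-1}\qquad(1\le j\le d).
\]
Hence $\mu(V_{[d]})^d\ge(d!/d^d)^{M-1}\ge e^{-d(M-1)}$, that is, $-\ln\mu(V_{[d]})\le M-1$. By Theorem \ref{thm:density}, each further $d$-separable variable multiplies this bound by $1-1/d$. After $\lceil d\ln(4M)\rceil$ further variables, the density is at least $e^{-1/4}$. Three such groups use $3d+3\lceil d\ln(4M)\rceil\le d(3\ln M+11)$ variables, which proves \eqref{eq:goal}. \qed

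\section{Proof of Theorem 3}

Section 5 used three groups of variables with large density. Here we use two groups with density close to one. They force most components of a competing model to agree with a true component on the two variables left over.

Put $\varepsilon=(1-1/d)^t\ln K$. Condition \eqref{eq:t} then reads
\begin{equation}\label{eq:eps}
(2t+2)\cdot13d\varepsilon<1.
\end{equation}

\subsection{The case $L=2t+2$}

Here all variables are $d$-separable. Regard a component as a point $z=(z_1,\ldots,z_L)$, where $z_\ell$ is its $\ell^{\text{th}}$ frequency vector, and regard a model as a probability measure on such points. The $K$ true components are distinct points. Take a competing model with the same mixture distribution, and let $c$ be the difference of the two measures. We must show that $c=0$.

Suppose not. Let $Z$ be the set of points with $c(z)\ne0$. Let $X$ be the set of true components in $Z$, and put $Y=Z\setminus X$ and $q=|X|$. The competing model gives positive weight to all points of $Y$ and to the $K-q$ true components outside $X$. Hence $|Y|\le q$, and so $q\ge1$.

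For $2\le\ell\le L$, call $y\in Y$ an \emph{$\ell$-twin} of $x\in X$ if $y_1=x_1$ and $y_\ell=x_\ell$.

\begin{lemma}\label{lem:twins}
For each $\ell\in\{2,\ldots,L\}$, at most $13d\varepsilon q$ points of $X$ have no $\ell$-twin.
\end{lemma}
\begin{proof}
See Appendix E.
\end{proof}

For $x\in X$ let $Y_x=\{y\in Y:y_1=x_1\}$. These sets are disjoint, because the first variable has distinct frequency vectors. By Lemma \ref{lem:twins}, at most $13d\varepsilon q$ of them are empty. Their sizes sum to at most $q$, so at most $13d\varepsilon q$ of them have two or more elements.

Discard every $x$ with $|Y_x|\ge2$, and every $x$ that lacks an $\ell$-twin for one of the $2t+1$ values of $\ell$. By \eqref{eq:eps}, some $x$ remains. The single element of $Y_x$ is an $\ell$-twin of $x$ for every $\ell$, so it equals $x$. This contradicts $X\cap Y=\emptyset$.

\subsection{The general case}

Suppose that the first $2t+2$ variables are $d$-separable, and let $\mathbf g_{k\ell}$ be the frequency vectors of a competing model. The marginal model on these variables is identifiable by the previous case. After a permutation, the two models therefore have the same weights and the same first $2t+2$ variables. The vectors $\mathbf p_k=\bigotimes_{\ell\le2t+2}\f_{k\ell}$ are linearly independent by Lemma \ref{lem:copies}. For each $\ell>2t+2$, equality of the marginals gives $\sum_kw_k\,\mathbf p_k\otimes(\f_{k\ell}-\mathbf g_{k\ell})=0$. Hence $\f_{k\ell}=\mathbf g_{k\ell}$ for all $k$. \qed

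\section{Proof of Corollary 1}

We have $(\frac d{d-1})^\tau=\ln K$ and $(d-1)\ln\ln K\le\tau\le d\ln\ln K$ for $K\ge3$.

For (i), fix $\eta\in(0,1)$. For large $K$, condition \eqref{eq:size} holds with $L=\lfloor(1-\eta)\tau\rfloor$, and \eqref{eq:t} holds with $t=\lceil(1+\eta)\tau\rceil$. Hence $L<T(K,d)\le2t+2$.

For (ii), Theorem \ref{thm:upper}(i) gives $T(K,d)\le\lceil d(3\ln\ln K+7)\rceil$ for every $d$. With $L=\lfloor\delta\tau/2\rfloor$, the right side of \eqref{eq:size} is at most $d+(\ln K)^{1-\delta/2}(\ln\ln K)^2=o(\ln K)$. Hence $T(K,d)>L$ for large $K$.

For (iii), Lemma \ref{lem:copies} gives $H(K,n)\le T(K,n)=O(n\log\log K)$ for all $n$, and $H(K,5)\ge T(K,2)$. \qed

\appendix

\section{Proof of Lemma 1}

Suppose that the components satisfy a linear relation with coefficients $c_k$, not all zero. Summing all coordinates gives $\sum_kc_k=0$. For every small $\eta$, the numbers $w_k+\eta c_k$ are valid weights and give the same mixture distribution. Only finitely many of these weight vectors are permutations of the original one, so the model is not identifiable.

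For the converse, divide $2d+1$ copies of a $d$-separable variable into groups of sizes $d$, $d$ and $1$. For $|S|\ge2$, the three dimensions in Fact \ref{fact:LP} are $|S|$, $|S|$ and at least $2$, since distinct probability vectors are not proportional. So the weighted components are determined up to order, and they determine the parameters. \qed

\section{Proof of Lemma 2}

If $d=2$ and $\log_2K\ge2^L-1$, then $r\ge2^{L-1}$. Put $\sigma_{1i}=0$, and let $(\sigma_{2i},\ldots,\sigma_{Li})$ take every value in $\Z_2^{L-1}$ as $i$ varies. Given $(s_1,\ldots,s_L)$, some $i$ satisfies $s_\ell+\sigma_{\ell i}=s_1$ for all $\ell$. Take $j=s_1+1$.

Now assume \eqref{eq:size}, and put $p=(1-1/d)^L$. Since $dr>\log_2K-d$, we have $drp>L\ln d$, and in particular $r\ge1$.

We first show that $L$ independent uniform draws from $\Z_d$ cover $\Z_d$ with probability at most $(1-p)^d$. Let $G_j$ be the event that the value $j$ is drawn, so that $\Pr(G_j)=1-p$. Let $G=G_0\cap\cdots\cap G_{j-1}$, where $1\le j\le d-1$. The law of the draws given $G_j^c$ is obtained by redrawing each occurrence of $j$ uniformly from the other values. This cannot destroy $G$, so $\Pr(G\mid G_j^c)\ge\Pr(G)$. Equivalently, $\Pr(G\cap G_j)\le(1-p)\Pr(G)$, and the claim follows by induction on $j$.

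Choose all the $\sigma_{\ell i}$ independently and uniformly. For fixed $(s_1,\ldots,s_L)$, the probability that $\{s_\ell+\sigma_{\ell i}:\ell\in[L]\}=\Z_d$ for every $i\in[r]$ is at most $(1-p)^{dr}\le e^{-drp}<d^{-L}$. A union bound over the $d^L$ sequences finishes the proof. \qed

\section{Proof of Lemma 3}

For subspaces $P,P'$ we have $(P+P')W=PW+P'W$ and $(P\cap P')W\subseteq PW\cap P'W$. Hence
\[
\phi(P+P')+\phi(P\cap P')\le\phi(P)+\phi(P').
\]
Let $u$ be a function with no zero. Multiplication by $u$ preserves $\phi$, and $P\cap uU=uU'$ for some subspace $U'\subseteq U$. Therefore
\begin{equation}\label{eq:step}
\phi(P+uU)\le\phi(P)+\phi(U)-\phi(U')\le\phi(P).
\end{equation}
The space $W^i$ has a basis $u_1,\ldots,u_m$ of functions with no zero: extend $1$ to a basis, and add a large constant to the other members. Then $UW^i=u_1U+\cdots+u_mU$. Start from $\phi(u_1U)=\phi(U)$ and apply \eqref{eq:step} to each further summand. \qed

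\section{Proof of Lemma 4}

This is a standard estimate for Hilbert functions. Fix a non-empty $S\subseteq[K]$ and put $h(j)=\dim W_\ell^j|_S$, so that $h(d)=|S|$. Each monomial in $M$ indeterminates defines a function on $S$, by evaluation at the vectors $\f_{k\ell}$. Call a monomial \emph{standard} if its function is not in the span of those of the lexicographically smaller monomials of the same degree. There are $h(j)$ standard monomials of degree $j$. A multiple of a non-standard monomial is non-standard, so divisors of standard monomials are standard.

Let each standard monomial of degree $j+1$, with exponents $(a_1,\ldots,a_M)$, send weight $a_m$ to its quotient by the $m^{\text{th}}$ indeterminate whenever $a_m>0$. It sends $j+1$ in total. A standard monomial of degree $j$ with exponents $(b_1,\ldots,b_M)$ receives at most $\sum_m(b_m+1)=j+M$. So for $j\ge1$,
\[
\frac{h(j+1)}{h(j)}\le1+\frac{M-1}{j+1}\le\Big(\frac{j+1}j\Big)^{M-1}.
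\]
Multiplying these inequalities gives $h(j)\ge(j/d)^{M-1}|S|$ for $1\le j\le d$. \qed

\section{Proof of Lemma 5}

In this appendix $W_j\subseteq\R^Z$ is the span of the functions $z\mapsto z_j(m)$, and $V_A=\prod_{j\in A}W_j$. On $X$ these spaces agree with those of Section 5. Divide $[L]\setminus\{1,\ell\}$ into two sets $A,B$ of size $t$, and put $V=V_A$ and $W=W_1W_\ell$. By \eqref{eq:iterate} and the $d$-separability of the first variable,
\begin{equation}\label{eq:large}
\dim V|_X\ge(1-\varepsilon)q,\qquad\dim V_B|_X\ge(1-\varepsilon)q,\qquad W^d|_X=\R^X.
\end{equation}

The bilinear form $\langle u,v\rangle=\sum_{z\in Z}c(z)u(z)v(z)$ is non-degenerate. Equality of the two mixture distributions says that $VW$ is orthogonal to $V_B$. Since $|Z|\le2q$, it follows that
\begin{equation}\label{eq:slow}
\dim VW-\dim V\le|Z|-\dim V_B-\dim V\le2\varepsilon q.
\end{equation}

We next find a large subspace of $V$ that grows little under $W^d$. Take $\alpha=1+1/d$ in Lemma \ref{lem:Petridis}, and let $U$ minimize $\phi$ among all subspaces of $V$. Put
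\[
a=\dim V-\dim U\ge0,\qquad b_i=\dim UW^i-\dim U\ge0.
\]
From $\phi(U)\le\phi(V)$ and \eqref{eq:slow} we get
\begin{equation}\label{eq:ab}
b_1+a/d\le2\varepsilon q.
\end{equation}
Lemma \ref{lem:Petridis} gives $b_{i+1}\le\alpha b_i+b_1$, and so
\begin{equation}\label{eq:bd}
b_d\le d(\alpha^d-1)b_1\le2db_1.
\end{equation}

Let $P=UW^d$, and let $Z'$ be the support of $U$, which is also the support of $P$. By splitting repeatedly, partition $Z'$ into blocks $Z_i$ such that $P=\bigoplus_iP|_{Z_i}$ and no $P|_{Z_i}$ splits. Put $r_i=\dim W^d|_{Z_i}\ge1$. Fact \ref{fact:Kneser} gives $\dim P|_{Z_i}\ge\dim U|_{Z_i}+r_i-1$. Summing, and using $\sum_i\dim U|_{Z_i}\ge\dim U$, we obtain
\begin{equation}\label{eq:blocks}
\sum_i(r_i-1)\le b_d.
\end{equation}
A point $x\in X$ with no $\ell$-twin falls into one of three cases.

\emph{Case one: $x\notin Z'$.} By \eqref{eq:large}, $|X\cap Z'|\ge\dim U|_X\ge(1-\varepsilon)q-a$. So there are at most $\varepsilon q+a$ such points.

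\emph{Case two: $\{x\}$ is a block.} Then the indicator function of $x$ lies in $P$. Let $N$ be the span of all these indicators. Since $N$ and $U$ are subspaces of $P$, we have $\dim N\le\dim(N\cap U)+b_d$. The members of $N\cap U$ vanish outside $X$ and are orthogonal to $V_B$. The form is non-degenerate on $\R^X$, so \eqref{eq:large} gives $\dim(N\cap U)\le\varepsilon q$. So there are at most $\varepsilon q+b_d$ such points.

\emph{Case three: $x$ shares a block $Z_i$ with another point $z$.} If $z\in X$, then $z_1\ne x_1$. If $z\in Y$, then $z$ is not an $\ell$-twin of $x$. Either way, some function in $W$ distinguishes $z$ from $x$, so $r_i\ge2$. By \eqref{eq:large}, $|Z_i\cap X|\le r_i\le2(r_i-1)$. By \eqref{eq:blocks}, there are at most $2b_d$ such points.

By \eqref{eq:bd}, \eqref{eq:ab} and $d\ge2$, the total is at most
\[
2\varepsilon q+a+3b_d\le2\varepsilon q+6d(b_1+a/d)\le(12d+2)\varepsilon q\le13d\varepsilon q,
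\]
as claimed. \qed

\begin{thebibliography}{99}

\bibitem{AMR} E. S. Allman, C. Matias and J. A. Rhodes, ``Identifiability of parameters in latent structure models with many observed variables,'' \emph{Ann. Statist.}, vol. 37, 2009.

\bibitem{Kr} J. B. Kruskal, ``Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics,'' \emph{Linear Algebra Appl.}, vol. 18, 1977.

\bibitem{TMM} B. Tahmasebi, S. A. Motahari and M. A. Maddah-Ali, ``On the identifiability of finite mixtures of finite product measures,'' arXiv:1807.05444, 2018.

\bibitem{Te} H. Teicher, ``Identifiability of finite mixtures,'' \emph{Ann. Math. Statist.}, vol. 34, 1963.

\bibitem{VSc} R. A. Vandermeulen and C. D. Scott, ``An operator theoretic approach to nonparametric mixture models,'' \emph{Ann. Statist.}, vol. 47, 2019.

\bibitem{SB} N. D. Sidiropoulos and R. Bro, ``On the uniqueness of multilinear decomposition of $N$-way arrays,'' \emph{J. Chemometrics}, vol. 14, 2000.

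\bibitem{VSa} R. A. Vandermeulen and R. Saitenmacher, ``Generalized identifiability bounds for mixture models with grouped samples,'' arXiv:2207.11164, 2022.

\bibitem{LP} B. Lovitz and F. Petrov, ``A generalization of Kruskal's theorem on tensor decomposition,'' \emph{Forum Math. Sigma}, vol. 11, 2023. Theorem numbers refer to arXiv:2103.15633.

\bibitem{LL} H. Li and X. Liu, ``Sharp bounds for minimal dependencies of linear-form powers,'' arXiv:2606.24349, 2026.

\bibitem{GS} S. L. Gordon and L. J. Schulman, ``Hadamard extensions and the identification of mixtures of product distributions,'' arXiv:2101.11688, 2021.

\bibitem{GJ} S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani and L. J. Schulman, ``Identification of mixtures of discrete product distributions in near-optimal sample and time complexity,'' arXiv:2309.13993, 2023.

\bibitem{LMP} V. F. Lev, M. E. Muzychuk and R. Pinchasi, ``Additive bases in abelian groups,'' arXiv:0812.2613, 2008.

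\bibitem{HQ} H. Hatami and V. de Quehen, ``On the additive bases problem in finite fields,'' arXiv:1607.00563, 2016.

\bibitem{Fe} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol. 45, 1998.

\bibitem{Pe} G. Petridis, ``New proofs of Pl\"unnecke-type estimates for product sets in groups,'' \emph{Combinatorica}, vol. 32, 2012.

\bibitem{Le} C. Lecouvey, ``Pl\"unnecke and Kneser type theorems for dimension estimates,'' \emph{Combinatorica}, vol. 34, 2014.

\bibitem{BL} V. Beck and C. Lecouvey, ``Additive combinatorics methods in associative algebras,'' arXiv:1504.02287, 2015.

\bibitem{MZ} D. Mirandola and G. Z\'emor, ``Critical pairs for the product Singleton bound,'' \emph{IEEE Trans. Inform. Theory}, vol. 61, 2015; arXiv:1501.06419.

\end{thebibliography}

\end{document}
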